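# Moment Generating Function of Age of Information in Decomposable Multi-Server Loss Networks with Source-Aware Preemption

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a bufferless status update system in which several Poisson sources can be in service at once. Each source has its own general service time distribution and keeps at most one packet in the system. It preempts only its own packets, with a probability that may depend on the elapsed service time. For one server, Moltafet, Leinonen, and Codreanu derived the moment generating functions (MGFs) of the age of information (AoI) and peak AoI. We extend their theorem to loss networks with finite mean holding times. In every such network, we reduce both MGFs to one scalar function and obtain the average peak AoI in closed form. We compute this function exactly in two settings. The first is two shared servers, when there are three sources or the competing sources are identical. The second is decomposable networks, which include all conflict graphs without an induced four-vertex path, with arbitrary sources. For any number of shared servers and arbitrary sources whose holding times have finite variance, we give explicit upper and lower bounds on the MGFs.

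## I. Introduction

A monitor that tracks a remote process can act only on the last update it has received. The age of information (AoI) is the time since that update was generated, and the peak AoI is its value just before the next delivery. The queueing analysis of AoI began with [2]. The benefit of discarding packets was studied in [3], and a general formula for the AoI distribution was given in [4].

For several sources with general service times, the single-server queue is well understood. Najm and Telatar [5] found the average AoI of the M/G/1/1 queue in which every arrival preempts. Doğan and Akar [6] computed the AoI distribution for phase-type service and a matrix of preemption probabilities. Moltafet, Leinonen, and Codreanu [1, Theorem 1] derived the MGFs of the AoI and peak AoI under *source-aware* preemption, where a packet can replace only a packet of its own source. This was extended to a constant preemption probability in [7]. The work [8] lets that probability depend on the elapsed service time and gives the average AoI and peak AoI. Joint laws of the ages were studied in [9], [10].

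Less is known when several packets can be served at once. Average ages for parallel exponential servers were derived in [11], [12]. Akar and Ulukus [13] recently obtained the AoI distribution in the M/M/$m$/$m$ system and discussed phase-type extensions. Their policies, unlike ours, let one source occupy several servers. For conflict graphs, Zocca, Borst, and van Leeuwaarden [14] analyzed transition times and starvation in Markovian complete partite networks.

In this work, we remove the single-server assumption from [1, Theorem 1] while keeping general service times. The argument of [1] relies on every delivery emptying the system, so that interdeparture times are i.i.d. and follow a finite semi-Markov chain. In a network, a delivery can leave other packets in service, and their residual times form a continuous state.

We use two classical tools. One is the insensitivity of loss networks [15], [16]. The other is Kingman's theory of regenerative phenomena [17], in which return probabilities of independent systems multiply and excursion measures add. The rules for $x$ and $\alpha$ in Theorem 3 are instances of these two facts. We extend them to a set of three functions that determines the AoI. We also show that two shared servers can be reduced to two independent ones by changing only the empty state.

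### A. Contributions

All results allow source-dependent service laws and the preemption rules of [8].

- For every loss network, we express both MGFs through one function and give the average peak AoI in closed form (Theorem 1, Corollary 1).
- We find the exact MGFs for two shared servers, when there are three sources or the competing sources are identical (Theorem 2).
- We find the exact MGFs of every source in every decomposable network (Theorem 3). The single server is the simplest such network.
- For $m$ shared servers and arbitrary sources with finite holding time variances, we bound both MGFs and the average AoI from both sides (Theorem 4, Corollary 2).

To our knowledge, Theorems 2 and 3 are the first exact AoI distributions for these systems under arbitrary service laws.

### B. Organization

Section II describes the model and states the results, and Section III proves them. Section IV evaluates examples, and Section V concludes.

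## II. System Model and Main Results

The sources $\mathcal C=\{1,\dots,C\}$ are independent. Source $c$ generates packets as a Poisson process of rate $\lambda_c>0$. Its service times are i.i.d. copies of a positive random variable $S_c$. There is no waiting room, and each source has at most one packet in service.

The set $J$ of sources in service must belong to a family $\mathcal F$, called the *network*. This family contains all singletons and is closed under taking subsets. For $m$ *shared servers*, $\mathcal F=\{J:|J|\le m\}$, and $m=1$ is the model of [1]. For a *conflict graph*, $\mathcal F$ is the family of independent sets.

Two networks $\mathcal H'$ and $\mathcal H''$ on disjoint sets of sources can be combined in two ways:

- The *exclusive composition* $\mathcal H'\cup\mathcal H''$ allows only one of them to be active at a time.
- The *parallel composition* $\{J'\cup J'':J'\in\mathcal H',\,J''\in\mathcal H''\}$ lets them run side by side.

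A network is *decomposable* if it can be built by these operations from blocks. A block is either a single source, or three or more identical sources sharing two servers. Sources are *identical* if they have the same rate, service law, and preemption rule.

Single-source blocks generate exactly the conflict graphs with no induced four-vertex path, known as cographs [18]. Complete multipartite graphs are examples. So is channel bonding, where each source needs a fixed band and any two bands are nested or disjoint.

### A. Packet Management Policy

Suppose a packet of source $c$ arrives when the set in service is $J$.

- If $c\notin J$, the packet is *admitted* when $J\cup\{c\}\in\mathcal F$ and is discarded otherwise.
- If a packet of source $c$ has been in service for time $t$, the new packet replaces it with probability $\theta_c(t)$ and is discarded otherwise.

Here $\theta_c$ is any measurable function with values in $[0,1]$. The source-aware preemptive policy of [1] is $\theta_c\equiv1$, and the non-preemptive policy is $\theta_c\equiv0$.

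The *holding time* $B_c$ runs from an admission of source $c$ to its next delivery. Let $T_c$ be the system time of the delivered packet, and write $M_X(s)=\mathbb E[e^{sX}]$. With $\Theta_c(t)=\lambda_c\int_0^t\theta_c(y)\,dy$, put
$$
g_c(s)=\mathbb E\big[e^{sS_c-\Theta_c(S_c)}\big],\qquad
q_c(s)=\mathbb E\int_0^{S_c}\lambda_c\theta_c(t)e^{st-\Theta_c(t)}\,dt .
$$
These are the transforms of a packet's time in service on the events that it is delivered and preempted, respectively. Successive packets in a holding period behave independently, so, as in [8],
$$
M_{T_c}(s)=\frac{g_c(s)}{g_c(0)},\qquad M_{B_c}(s)=\frac{g_c(s)}{1-q_c(s)},\qquad s\le0. \tag{1}
$$

We assume throughout that $b_c=\mathbb E[B_c]<\infty$ for all $c$. This holds if $\mathbb E[S_c]<\infty$, or if $\theta_c$ is a positive constant. We write
$$
\rho_c=\lambda_cb_c,\qquad r_c=\frac{\mathbb E[B_c^2]}{2b_c}\in(0,\infty].
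$$

### B. AoI Definition

The AoI $\delta_c(t)$ is $t$ minus the generation time of the last delivered packet of source $c$. Let $T_{c,i}$ be the system time of the $i$th delivered packet. Let $Y_{c,i}$ be the time between deliveries $i$ and $i+1$. During this interval the AoI grows from $T_{c,i}$ to the peak value $A_{c,i+1}=T_{c,i}+Y_{c,i}$.

We consider the stationary system. The variable $\delta_c$ is the AoI at a fixed time, while $A_c$ and $Y_c$ refer to a typical delivery.

### C. Summary of the Main Results

Fix a source $c$. While $c$ is out of service, the other sources form the network $\mathcal F_0=\{J\in\mathcal F:c\notin J\}$. While $c$ is in service, they form $\mathcal F_1=\{J\in\mathcal F_0:J\cup\{c\}\in\mathcal F\}$. Define
$$
Z(\mathcal G)=\sum_{J\in\mathcal G}\prod_{j\in J}\rho_j,\qquad
w=\frac{Z(\mathcal F_0)}{\lambda_cZ(\mathcal F_1)}. \tag{2}
$$

The *background process* is the stationary network $\mathcal F_0$, run with source $c$ deleted. For this process let $I(t)=\mathbf 1\{J(t)\in\mathcal F_1\}$, and put
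$$
\Lambda_t=\exp\Big(-\lambda_c\int_0^tI(y)\,dy\Big),\qquad
u(z)=\int_0^\infty e^{-zt}\,\mathbb E[\Lambda_t]\,dt. \tag{3}
$$
A hat denotes the Laplace transform at $z>0$. We state the MGFs for $s<0$, which determines the distributions.

**Theorem 1 (any network).** For $s<0$,
$$
M_{\delta_c}(s)=\frac{M_{T_c}(s)\big(M_{Y_c}(s)-1\big)}{s\,(b_c+w)},\qquad
M_{A_c}(s)=M_{T_c}(s)M_{Y_c}(s), \tag{4}
$$
where
$$
M_{Y_c}(s)=M_{B_c}(s)\big(1+sw+s^2w\,u(-s)\big). \tag{5}
$$

The next two theorems compute $u$.

**Theorem 2 (two servers).** Let source $c$ share two servers with $N\ge2$ other sources. Assume that $N=2$ or that the other sources are identical. Label two of them $j=1,2$, and set $\nu_j=(N-1)\lambda_j$, $\gamma=N/(2(N-1))$, and $k=\lambda_c$. Define bounded functions $x_j,v_j,\psi_j$ by
$$
\hat x_j=\frac1{z+k+\nu_j(1-M_{B_j}(-z))},\qquad
\hat v_j=\frac{1-k\hat x_j}{z},\qquad
\hat\psi_j=\frac{1+\nu_jb_j-k\hat v_j}{z}, \tag{6}
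$$
and let
$$
P=\widehat{x_1x_2},\qquad V=\widehat{v_1v_2},\qquad Q=\widehat{\psi_1\psi_2}. \tag{7}
$$
Then
$$
Z(\mathcal F_0)\,u(z)=\gamma\Big(Q-\frac{V^2}{P}\Big)
+\frac{\big(\gamma V+(1-\gamma)P\big)^2}{P\big(\gamma+[(1-\gamma)z+(1-2\gamma)\lambda_c]P\big)}. \tag{8}
$$

**Theorem 3 (decomposable networks).** Let $\mathcal F$ be decomposable. For each subnetwork in its construction, let $k=\lambda_c$ if it contains source $c$, and $k=0$ otherwise. Attach to it functions $(\alpha,\beta,\chi)$ of $z$ and bounded functions $(x,v,\psi)$ of $t$. The two triples determine each other through
$$
\hat x=\frac1{z+k+\alpha},\qquad \hat v=(1+\beta)\hat x,\qquad \hat\psi=\chi+(1+\beta)^2\hat x. \tag{9}
$$
Compute them by the following rules.

1. For the single source $c$, $\alpha=\beta=\chi=0$. For a single source $j\ne c$,
$$
\alpha=\lambda_j\big(1-M_{B_j}(-z)\big),\qquad \beta=\alpha/z,\qquad \chi=(\rho_j-\beta)/z.
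$$
2. For a two-server block with $N$ sources other than $c$,
$$
(\alpha,\beta,\chi)=\gamma\Big(\frac1P-z-2k,\ \ \frac VP-1,\ \ Q-\frac{V^2}P\Big), \tag{10}
$$
where $\gamma,P,V,Q$ are as in Theorem 2, with the block's values of $N$ and $k$.
3. In an exclusive composition, the triples $(\alpha,\beta,\chi)$ add.
4. In a parallel composition, the triples $(x,v,\psi)$ multiply componentwise.

Then $u(z)=\hat\psi(z)/Z(\mathcal F_0)$, where $\psi$ belongs to the whole network.

**Remark 1.** The construction uses at most $C-1$ compositions. Each product in (7) or in rule 4 is one integral of transforms already computed, because Plancherel's theorem gives
$$
\widehat{f_1f_2}(z)=\frac1{2\pi}\int_{-\infty}^{\infty}\hat f_1(z/2+i\omega)\,\hat f_2(z/2-i\omega)\,d\omega,\qquad \operatorname{Re}z>0.
$$

**Remark 2.** One server is the exclusive composition of all the sources. Rules 1 and 3 give $\hat\psi=(Z(\mathcal F_0)-\lambda_c\hat v)/z$ and $z\hat v=1-\lambda_c\hat x$. Hence (5) becomes
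$$
M_{Y_c}(s)=\frac{\lambda_cM_{B_c}(s)}{\lambda_c-s+\sum_{j\ne c}\lambda_j\big(1-M_{B_j}(s)\big)}.
$$
For a common service law, this yields Theorem 1 of [1] when $\theta_j\equiv1$, and Theorem 3 of [1] when $\theta_j\equiv0$. Other choices of $\theta_j$ give the models of [7] and [8]. The source-agnostic policy of [1] is outside our model.

For the next result, let $\pi(J)=\prod_{j\in J}\rho_j/Z(\mathcal F_0)$ for $J\in\mathcal F_0$. Let $\rho_{\max}$ and $r_{\max}$ be the maxima of $\rho_j$ and $r_j$ over $j\ne c$.

**Theorem 4 ($m$ servers).** Let $C\ge2$ arbitrary sources share $m$ servers, with all $r_j<\infty$. Put
$$
f(J)=m-|J|+\sum_{j\notin J\cup\{c\}}\rho_j,\qquad
\bar r=\frac1m\sum_{j\ne c}\pi(j\in J)\,r_j.
$$
Let $\varepsilon$ be the standard deviation of $f$ divided by its mean, both under $\pi(\cdot\mid|J|<m)$. Then, for all $z\ge0$,
$$
\frac{w}{1+zw}\le u(z)\le\frac{w+(\sqrt{\bar r}+\varepsilon\sqrt w)^2}{1+zw}. \tag{11}
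$$
Moreover, $\bar r\le r_{\max}$ and $\varepsilon\le(1+\rho_{\max})/\sqrt m$. The lower bound is attained when $m\ge C$. The upper bound is attained when $m=1$ and $z=0$.

Both MGFs in (4) are affine in $u$, so (11) bounds each of them from both sides.

**Corollary 1.** In any network, the average peak AoI and the average AoI are
$$
\mathbb E[A_c]=\mathbb E[T_c]+b_c+w,\qquad
\Delta_c=\mathbb E[T_c]+\frac{b_cr_c+wb_c+w\,u(0)}{b_c+w}, \tag{12}
$$
where $\Delta_c$ may be infinite. In particular, $\mathbb E[A_c]$ depends on the other sources only through their loads $\rho_j$.

**Corollary 2.** Under the assumptions of Theorem 4, let $\Delta_c^\circ=\mathbb E[T_c]+w+b_cr_c/(b_c+w)$. Then
$$
1\le\frac{\Delta_c}{\Delta_c^\circ}\le1+\Big(\sqrt{\frac{r_{\max}}{b_c+w}}+\frac{1+\rho_{\max}}{\sqrt m}\Big)^2.
$$

## III. Derivation of the MGFs of the AoI and Peak AoI

A holding period of source $j$ depends only on that source's service times, later arrivals, and preemption decisions. When it ends, the future arrivals again form a fresh Poisson process. We may therefore use the following equivalent construction.

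Source $j$ makes *attempts* at Poisson rate $\lambda_j$. Each attempt carries an independent mark distributed as the pair $(B_j,T_j)$. An attempt with $j\notin J$ and $J\cup\{j\}\in\mathcal F$ starts a holding period with that mark. All other attempts are ignored.

The state $X(t)$ consists of $J(t)$ and the residual holding times. It is a Markov process, and its stationary law is known.

**Lemma 1** ([15]; [16, Theorem 2 and Example 2]). Let $\mathcal G$ be closed under taking subsets, and let the holding times have finite means. The following law $\pi_{\mathcal G}$ is stationary for $X$. The set $J$ has probability $\prod_{j\in J}\rho_j/Z(\mathcal G)$. Given $J$, the residual times are independent, with densities $\Pr(B_j>t)/b_j$.

The empty state is reachable from every state and has positive stationary probability. The system is thus regenerative with finite mean cycle length, and its stationary version is unique and ergodic. We write $\pi=\pi_{\mathcal F_0}$. By Lemma 1,
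$$
\pi(\cdot\mid I=1)=\pi_{\mathcal F_1},\qquad \lambda_c\,\pi(I=1)=1/w.
$$

### A. MGFs in a General Network

Consider a typical delivery of source $c$, with system time $T$. Let $W$ be the time from this delivery to the next admission of $c$, and let $B'$ be the holding time that follows. Then $Y_c=W+B'$.

**Lemma 2.** The variables $T$, $W$, and $B'$ are independent, and $\Pr(W>t)=\mathbb E[\Lambda_t\mid I(0)=1]$.

*Proof.* Admissions and deliveries of $c$ alternate, so a typical delivery is the one that follows a typical admission. Poisson arrivals see time averages. Hence a typical admission sees the law $\pi_{\mathcal F}$ conditioned on $J\in\mathcal F_1$, which is $\pi_{\mathcal F_1}$. Its mark $(B,T)$ is independent of this state.

During the holding period, the other sources evolve as the network $\mathcal F_1$, driven by their own attempts. They start from the stationary law of that network. Conditionally on $(B,T)$, their state at the delivery therefore still has law $\pi_{\mathcal F_1}$. In particular, this state is independent of $T$.

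After the delivery, they evolve as the network $\mathcal F_0$ until the first attempt of $c$ that finds $I=1$. Given the background path, no such attempt occurs by time $t$ with probability $\Lambda_t$. Finally, the mark of that attempt is independent of everything before it. ∎

*Proof of Theorem 1 and Corollary 1.* Every background path satisfies
$$
1-\Lambda_t=\lambda_c\int_0^tI(y)\,\frac{\Lambda_t}{\Lambda_y}\,dy. \tag{13}
$$
Taking expectations, and using stationarity and Lemma 2, gives
$$
1-\mathbb E[\Lambda_t]=\frac1w\int_0^t\Pr(W>y)\,dy.
$$
The background spends an infinite total time in the empty state, where $I=1$. So $\Lambda_t\to0$, and $\mathbb E[W]=w$. Integrating $\mathbb E[\Lambda_t]$ over $t$ then gives $\mathbb E[W^2]=2w\,u(0)$. Taking Laplace transforms gives
$$
\int_0^\infty e^{-zt}\Pr(W>t)\,dt=w\big(1-zu(z)\big). \tag{14}
$$
Thus $M_W(-z)=1-zw+z^2w\,u(z)$, and Lemma 2 yields (5) and the formula for $M_{A_c}$.

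The Palm inversion formula [19, Ch. 1] requires stationarity but not independent cycles. It gives
$$
M_{\delta_c}(s)=\frac1{\mathbb E[Y_c]}\,\mathbb E\int_0^{Y_c}e^{s(T+t)}\,dt.
$$
Since $T$ and $Y_c$ are independent and $\mathbb E[Y_c]=b_c+w$, this is (4). The same formula gives $\Delta_c=\mathbb E[T_c]+\mathbb E[Y_c^2]/(2\mathbb E[Y_c])$, and (12) follows. ∎

### B. Excursions from the Empty State

A *killed network* consists of a network $\mathcal G$, an attempt rate and a holding time law for each source, and a rate function $\kappa:\mathcal G\to[0,\infty)$. Attempt rates and holding time laws are treated here as separate parameters. Put $\Lambda_t=\exp(-\int_0^t\kappa(J(y))\,dy)$ and define
$$
\begin{aligned}
x(t)&=\mathbb E_\emptyset[\Lambda_t;\,J(t)=\emptyset], & v(t)&=\mathbb E_\emptyset[\Lambda_t],\\
v^*(t)&=Z(\mathcal G)\,\mathbb E_{\pi_{\mathcal G}}[\Lambda_t;\,J(t)=\emptyset],\quad & \psi(t)&=Z(\mathcal G)\,\mathbb E_{\pi_{\mathcal G}}[\Lambda_t].
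\end{aligned}
$$
Subscripts indicate the initial state or law. For $\mathcal G=\mathcal F_0$ and $\kappa=\lambda_c\mathbf 1_{\mathcal F_1}$, we have $u=\hat\psi/Z(\mathcal F_0)$.

Let $\tau$ be the first time the network is empty. For a nonempty state $\xi$, set
$$
e(\xi)=\mathbb E_\xi[e^{-z\tau}\Lambda_\tau],\qquad
d(\xi)=\mathbb E_\xi\int_0^\tau e^{-zt}\Lambda_t\,dt.
$$
We integrate these functions against two measures on nonempty states. The first is $\Gamma=\sum_j\lambda_j\Gamma_j$, where $\Gamma_j$ is the law of the state just after source $j$ enters an empty network. The second, $\Pi$, is the restriction of $Z(\mathcal G)\pi_{\mathcal G}$. Define
$$
\alpha=\Gamma(1-e),\qquad \beta=\Gamma(d),\qquad \beta^*=\Pi(e),\qquad \chi=\Pi(d).
$$
These four quantities are nonnegative, and none of them depends on $\kappa(\emptyset)$.

**Lemma 3.** With $k=\kappa(\emptyset)$,
$$
\hat x=\frac1{z+k+\alpha},\quad \hat v=(1+\beta)\hat x,\quad
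\hat v^*=(1+\beta^*)\hat x,\quad \hat\psi=\chi+(1+\beta^*)\hat v.
$$

*Proof.* Condition on the first admission and apply the strong Markov property at the next return to the empty state. This gives
$$
\hat x=\frac{1+\Gamma(e)\hat x}{z+k+\Gamma(1)},\qquad
\hat v=\frac{1+\Gamma(d)+\Gamma(e)\hat v}{z+k+\Gamma(1)},
$$
which are the first two identities. The measure $Z(\mathcal G)\pi_{\mathcal G}$ equals $\Pi$ plus a unit mass at the empty state. Splitting paths at $\tau$ gives $\hat v^*=\hat x+\Pi(e)\hat x$ and $\hat\psi=\hat v+\Pi(d)+\Pi(e)\hat v$. ∎

Call a killed network *symmetric* if $\beta^*=\beta$, or equivalently if $v^*=v$ almost everywhere. For a symmetric network, Lemma 3 reduces to (9).

**Lemma 4.**

(a) The network $\{\emptyset\}$ is symmetric, with $\alpha=\beta=\chi=0$.

(b) Consider one source with attempt rate $\nu$, holding time $B$ of mean $b$, and $\kappa=0$ while it is in service. This network is symmetric, with $\alpha=\nu(1-M_B(-z))$, $\beta=\alpha/z$, and $\chi=(\nu b-\beta)/z$.

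(c) In an exclusive composition that keeps the rates $\kappa$ on nonempty sets, $\alpha,\beta,\beta^*,\chi$ add.

(d) In a parallel composition with $\kappa(J'\cup J'')=\kappa'(J')+\kappa''(J'')$, the functions $x,v,v^*,\psi$ multiply.

Both compositions preserve symmetry.

*Proof.* In (a), $\Gamma=\Pi=0$.

In (b), a state with residual time $y$ has $e=\exp(-zy)$ and $d=(1-e)/z$. The measure $\Gamma$ is $\nu$ times the law of $B$, and $\Pi$ has density $\nu\Pr(B>y)$. Integration gives the stated values, together with $\beta^*=\alpha/z$.

In (c), an excursion from the empty state stays within one part. So $e$ and $d$ are those of that part, while $\Gamma=\Gamma'+\Gamma''$ and $\Pi=\Pi'+\Pi''$.

In (d), the parts evolve independently. The weight $\Lambda_t$, the indicator of the empty state, the constant $Z$, and the stationary law all factorize.

Symmetry is preserved in (c) because $\beta$ and $\beta^*$ both add, and in (d) because $v$ and $v^*$ both multiply. ∎

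### C. MGFs for Two Shared Servers

**Proposition 1.** Let $N\ge2$ sources share two servers, and assume that $N=2$ or that they are identical. Let $\kappa(J)=k\ge0$ for $|J|\le1$, and $\kappa(J)=0$ for $|J|=2$. Then the killed network is symmetric and satisfies (10).

*Proof.* We compare it with a reference network made of two independent lanes. Lane $j$ is a single source with attempt rate $\nu_j$ and holding time $B_j$. Its rate $\kappa$ is $k$ when idle and $0$ when busy. By Lemmas 3 and 4(b), its functions $x_j,v_j,\psi_j$ have the transforms (6).

By Lemma 4(d), the reference network is symmetric and has $(\hat x,\hat v,\hat\psi)=(P,V,Q)$. Its rate at the empty state is $2k$. Solving (9) gives its triple:
$$
(\alpha^\circ,\beta^\circ,\chi^\circ)=\Big(\frac1P-z-2k,\ \ \frac VP-1,\ \ Q-\frac{V^2}P\Big).
$$

If $N=2$, the two networks differ only in $\kappa(\emptyset)$. Since $\gamma=1$, the claim follows.

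Now let the sources be identical, with rate $\lambda$ and load $\rho$. Forget the labels of sources and lanes, so that a state is a multiset of at most two residual times. In both networks, a state with one residual time has admission rate $(N-1)\lambda$ and $\kappa=k$. A state with two residual times has no admissions and $\kappa=0$. The two networks therefore have the same functions $e$ and $d$.

It remains to compare $\Gamma$ and $\Pi$. The conditional laws of the residual times agree, and the masses are as follows.

| Mass | Two shared servers | Reference network |
|---|---|---|
| $\Gamma$ | $N\lambda$ | $2(N-1)\lambda$ |
| $\Pi$, one in service | $N\rho$ | $2(N-1)\rho$ |
| $\Pi$, two in service | $N(N-1)\rho^2/2$ | $(N-1)^2\rho^2$ |

The ratio in every row is $\gamma$. Hence each of $\alpha,\beta,\beta^*,\chi$ is $\gamma$ times its reference value. ∎

*Proof of Theorem 2.* The killed network $(\mathcal F_0,\lambda_c\mathbf 1_{\mathcal F_1})$ is that of Proposition 1 with $k=\lambda_c$. By (10),
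$$
z+k+\alpha=\frac\gamma P+(1-\gamma)z+(1-2\gamma)\lambda_c,\qquad
1+\beta=\frac{\gamma V+(1-\gamma)P}{P}.
$$
Substituting these into the last identity of (9) gives (8). ∎

### D. MGFs for Decomposable Networks

*Proof of Theorem 3.* Associate a killed network with each subnetwork $\mathcal H$ in the construction. If $\mathcal H$ does not contain source $c$, take $(\mathcal H,0)$. Otherwise take $(\mathcal H_0,\lambda_c\mathbf 1_{\mathcal H_1})$, where $\mathcal H_0,\mathcal H_1$ are defined like $\mathcal F_0,\mathcal F_1$. In both cases $\kappa(\emptyset)$ is the number $k$ in the theorem. We show by induction that these killed networks are symmetric and obey rules 1–4.

Single sources are covered by Lemma 4(a) and (b). Two-server blocks are covered by Proposition 1, since at least two of their sources differ from $c$.

Let $\mathcal H$ be composed of $\mathcal H'$ and $\mathcal H''$. If neither contains $c$, all rates $\kappa$ vanish, and Lemma 4(c) or (d) applies. Suppose that $\mathcal H'$ contains $c$.

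In the exclusive case, $\mathcal H_0=\mathcal H'_0\cup\mathcal H''$ and $\mathcal H_1=\mathcal H'_1$. So $\kappa$ equals $\kappa'$ on $\mathcal H'_0$ and vanishes on the nonempty sets of $\mathcal H''$. Lemma 4(c) applies.

In the parallel case, $\mathcal H_0$ is the parallel composition of $\mathcal H'_0$ and $\mathcal H''$. Also, $J'\cup J''\in\mathcal H_1$ exactly when $J'\in\mathcal H'_1$. So $\kappa(J'\cup J'')=\kappa'(J')$, and Lemma 4(d) applies.

The whole network corresponds to $(\mathcal F_0,\lambda_c\mathbf 1_{\mathcal F_1})$, for which $u=\hat\psi/Z(\mathcal F_0)$. ∎

### E. Bounds for Any Number of Shared Servers

Return to the background process and fix $z>0$. Let
$$
h(\xi)=\mathbb E_\xi\int_0^\infty e^{-zt}\Lambda_t\,dt\in(0,1/z].
$$
Expectations of functions of the state are taken under $\pi$, so $u=\mathbb E[h]$. By Lemma 2 and (14),
$$
\bar u:=\mathbb E[h\mid I=1]=w(1-zu)\in(0,w].
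$$
Put $\sigma=u-\bar u=(1+zw)u-w$. Then (11) is the statement $0\le\sigma\le(\sqrt{\bar r}+\varepsilon\sqrt w)^2$.

**Lemma 5.** In any network, $\sigma\ge0$ and $\operatorname{Var}(h\mid I=1)\le w\sigma$.

*Proof.* We use the standard positivity of the resolvent of a stationary process. Let $\varphi=1-\lambda_cIh$ and $G=\int_0^\infty e^{-zt}\varphi(X(t))\,dt$. Multiplying (13) by $e^{-zt}$, integrating, and using the Markov property gives $h(\xi)=\mathbb E_\xi[G]$. By stationarity,
$$
\mathbb E[h\varphi]=\int_0^\infty e^{-zt}\,\mathbb E\big[\varphi(X(0))\varphi(X(t))\big]\,dt=z\,\mathbb E[G^2]\ge zu^2.
$$
The left side equals $u-\mathbb E[h^2\mid I=1]/w$. Hence $\mathbb E[h^2\mid I=1]\le wu(1-zu)=u\bar u$, that is, $\operatorname{Var}(h\mid I=1)\le\bar u\sigma$. Both claims follow from $0<\bar u\le w$. ∎

**Lemma 6.** For $m$ shared servers, $\mathbb E[If]=m$ and $mu\le m\bar r+\mathbb E[Ifh]$.

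*Proof.* Here $I=\mathbf 1\{|J|<m\}$. For $j\ne c$, Lemma 1 gives
$$
\pi(j\in J)=\rho_j\,\pi(j\notin J,\ I=1). \tag{15}
$$
Sum over $j$ and use the identity $m=|J|+(m-|J|)I$. This proves $\mathbb E[If]=m$.

Now condition on $j\in J$. The residual time of $j$ has mean $r_j$. Independently of it, the remaining sources have the stationary law of the network with $m-1$ servers, and they evolve as that network until $j$ leaves. When $j$ leaves, the state therefore has law $\pi(\cdot\mid j\notin J,\ I=1)$. Since $e^{-zt}\Lambda_t\le1$, the Markov property gives
$$
\mathbb E[h\mid j\in J]\le r_j+\mathbb E[h\mid j\notin J,\ I=1].
$$
Multiplying by (15) and summing over $j\ne c$ yields
$$
\mathbb E\big[|J|\,h\big]\le m\bar r+\mathbb E\Big[Ih\sum_{j\notin J\cup\{c\}}\rho_j\Big].
$$
Add $\mathbb E[(m-|J|)Ih]$ to both sides. ∎

*Proof of Theorem 4.* Let $a=\pi(I=1)$. Given $I=1$, the function $f$ has mean $m/a$ and standard deviation $\varepsilon m/a$. The Cauchy–Schwarz inequality and Lemma 5 give
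$$
\mathbb E[Ifh]=m\bar u+a\operatorname{Cov}(f,h\mid I=1)\le m\bar u+m\varepsilon\sqrt{w\sigma}.
$$
By Lemma 6, $\sigma\le\bar r+\varepsilon\sqrt{w\sigma}$, so $\sqrt\sigma\le\sqrt{\bar r}+\varepsilon\sqrt w$. This proves (11) for $z>0$. Monotone convergence gives the case $z=0$.

The bound $\bar r\le r_{\max}$ follows from $|J|\le m$.

To bound $\varepsilon$, note that $f$ is a constant minus $\sum_j(1+\rho_j)\mathbf 1\{j\in J\}$. Fix distinct $i,j\ne c$. Let $E_l$ be the coefficient of $y^l$ in
$$
(1-y)^{-1}\prod_{n\ne c,i,j}(1+\rho_ny),
$$
with $E_l=0$ for $l<0$. Given $I=1$, the covariance of the indicators of $i$ and $j$ is a positive multiple of $E_{m-1}E_{m-3}-E_{m-2}^2$. This is nonpositive, because convolution preserves log-concavity of nonnegative sequences without internal zeros. Therefore
$$
\operatorname{Var}(f\mid I=1)\le(1+\rho_{\max})^2\,\mathbb E\big[|J|\,\big|\,I=1\big]\le(1+\rho_{\max})^2m.
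$$
The conditional mean of $f$ is at least $m$, which gives the bound on $\varepsilon$.

If $m\ge C$, then $I\equiv1$, $w=1/\lambda_c$, and $u=1/(z+\lambda_c)$, so the lower bound is attained. If $m=1$, then $\varepsilon=0$. In that case Theorem 3 gives
$$
Z(\mathcal F_0)\,u(0)=\sum_{j\ne c}\rho_jr_j+Z(\mathcal F_0)^2/\lambda_c,
$$
that is, $u(0)=\bar r+w$. ∎

*Proof of Corollary 2.* By (12), $\Delta_c-\Delta_c^\circ=w(u(0)-w)/(b_c+w)$. Apply Theorem 4 at $z=0$ and use $\Delta_c^\circ\ge w$. ∎

## IV. Numerical Results

### A. Three Sources with Gamma Service Times

Take three identical sources with $\lambda_j=1$, $\theta_j\equiv1$, and service density $te^{-t}$. By (1),
$$
M_{B_j}(-z)=\frac1{z^2+3z+1},\qquad \mathbb E[T_j]=1,\qquad b_j=3,\qquad r_j=\frac83.
$$
For two shared servers, (6) gives
$$
(\hat x_j,\hat v_j,\hat\psi_j)=\frac{(z^2+3z+1,\ \ z^2+4z+4,\ \ 4z^2+19z+24)}{z^3+5z^2+7z+1}.
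$$
At $z=0$ we obtain $(P,V,Q)=(19,95,3161)/68$, and (8) gives $u(0)=4821/1568$.

The table compares this system with one and three servers. It also includes a bonded system, evaluated by Theorem 3, in which sources 1 and 2 each use their own channel and source 3 needs both.

| Network | $w$ | $u(0)$ | Average peak AoI | Average AoI |
|---|---|---|---|---|
| One server | $7$ | $65/7$ | 11 | 10.4 |
| Two servers | $16/7$ | $4821/1568$ | 6.286 | 5.140 |
| Three servers | $1$ | $1$ | 5 | 4 |
| Bonded, source 1 | $7/4$ | $23/7$ | 5.75 | 5 |
| Bonded, source 3 | $16$ | $185/8$ | 20 | 23.421 |

The second server roughly halves the average AoI. This service law is of phase type, so $u(0)$ can also be found from a finite Markov chain. Solving that chain for the second and fourth rows gives the same values.

### B. Average AoI Versus Average Peak AoI

In a network, the two averages can be far apart. Consider two groups of $n$ sources, all identical, with rate $\lambda$ and load $\rho$. Sources within a group run in parallel, and the groups exclude each other. With $K=(1+\rho)^n$,
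$$
Z(\mathcal F_1)=\frac{K}{1+\rho},\qquad Z(\mathcal F_0)=Z(\mathcal F_1)+K-1\le2K.
$$
Hence $1/\lambda\le w\le(2+\rho)/\lambda$, and the average peak AoI is bounded in $n$.

Let $\tau$ be the busy period of the group that does not contain $c$. On its own, this group is empty with probability $1/K$, so $n\lambda\mathbb E[\tau]=K-1$. It has $v\equiv1$, $\psi\equiv K$, and $\alpha=n\lambda(1-M_\tau(-z))$. By (9), as $z\downarrow0$,
$$
\chi=\frac{K-1-\alpha/z}{z}\longrightarrow\frac{n\lambda\,\mathbb E[\tau^2]}2\ge\frac{(K-1)^2}{2n\lambda}.
$$
All other contributions to $\hat\psi$ for the whole network are nonnegative. Thus (12) gives
$$
\Delta_c\ge\frac{u(0)}{1+\rho}\ge\frac{(K-1)^2}{4n\lambda(1+\rho)K}.
$$
The average AoI therefore grows exponentially in $n$, whatever the service law. This is the AoI counterpart of the starvation effect studied in [14].

## V. Conclusions

We extended the source-aware MGF formulas of [1] from one server to loss networks with general service times. The formulas are exact for decomposable networks, and for two shared servers with three sources or identical competing sources. The average peak AoI has a closed form in every network.

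We did not evaluate $u$ exactly in the remaining cases. For three or more shared servers, and for two servers with three or more unequal competing sources, Theorem 4 gives two-sided bounds when the holding times have finite variance. Exact formulas for these systems, and for general conflict graphs, remain open.

## References

[1] M. Moltafet, M. Leinonen, and M. Codreanu, "Moment generating function of age of information in multi-source M/G/1/1 queueing systems," arXiv:2201.10991, 2022.

[2] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012.

[3] M. Costa, M. Codreanu, and A. Ephremides, "On the age of information in status update systems with packet management," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[4] Y. Inoue, H. Masuyama, T. Takine, and T. Tanaka, "A general formula for the stationary distribution of the age of information and its application to single-server queues," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

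[5] E. Najm and E. Telatar, "Status updates in a multi-stream M/G/1/1 preemptive queue," in *Proc. IEEE INFOCOM Workshops*, 2018.

[6] O. Doğan and N. Akar, "The multi-source preemptive M/PH/1/1 queue with packet errors: Exact distribution of the age of information and its peak," arXiv:2007.11656, 2020.

[7] M. Moltafet, H. R. Sadjadpour, Z. Rezki, M. Codreanu, and R. D. Yates, "Multi-source M/G/1/1 queues with probabilistic preemption," arXiv:2512.03241, 2025.

[8] M. Moltafet, N. Akar, S. Ulukus, M. Codreanu, and R. D. Yates, "Elapsed-service-time-aware preemption for age of information minimization," arXiv:2611.07151, 2026.

[9] Y. Jiang and N. Miyoshi, "Joint performance analysis of ages of information in a multi-source pushout server," arXiv:2006.03404, 2020.

[10] M. A. Abd-Elmagid and H. S. Dhillon, "Joint distribution of ages of information in networks," arXiv:2205.07448, 2022.

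[11] R. D. Yates, "Status updates through networks of parallel servers," in *Proc. IEEE ISIT*, 2018.

[12] A. Javani, M. Zorgui, and Z. Wang, "Age of information for multiple-source multiple-server networks," arXiv:2106.07247, 2021.

[13] N. Akar and S. Ulukus, "Distribution of age of information in the Erlang loss system," arXiv:2609.39667, 2026.

[14] A. Zocca, S. C. Borst, and J. S. H. van Leeuwaarden, "Slow transitions, slow mixing and starvation in dense random-access networks," arXiv:1403.3325, 2014.

[15] D. Y. Burman, J. P. Lehoczky, and Y. Lim, "Insensitivity of blocking probabilities in a circuit-switching network," *J. Appl. Probab.*, vol. 21, 1984.

[16] S. Zachary, "A note on insensitivity in stochastic networks," *J. Appl. Probab.*, vol. 44, 2007; arXiv:math/0611526.

[17] J. F. C. Kingman, *Regenerative Phenomena*. Wiley, 1972.

[18] D. G. Corneil, H. Lerchs, and L. Stewart Burlingham, "Complement reducible graphs," *Discrete Appl. Math.*, vol. 3, 1981.

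[19] F. Baccelli and P. Brémaud, *Elements of Queueing Theory*, 2nd ed. Springer, 2003.
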